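\documentclass[aps,pra,amsmath,amssymb,nofootinbib]{revtex4}
\usepackage{amsthm}
\usepackage{algorithm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\usepackage[capitalize,nameinlink]{cleveref}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\expec}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cut}{{\rm cut}}
\newcommand{\Aut}{{\rm Aut}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\vsig}{v_{\rm sig}}
\newcommand{\esig}{E_{\rm sig}}
\newcommand{\ecut}{E_{\rm cut}}
\newcommand{\nEq}{n_{\rm eq}}
\newcommand{\psiideal}{\Psi_{\rm ideal}}
\newcommand{\Pis}{\Pi_{\rm symm}}

\begin{document}

\title{The Density of States in Spectral Tensor PCA Is a Staircase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
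Hastings recently proposed a quadratic speedup of the classical and quantum spectral algorithms for tensor PCA. It is conditional on a bound on the density of states of a random Hamiltonian on $n$ bosons in $N$ modes, and he asked whether any such bound holds relative to the true largest eigenvalue. We determine this density of states for real symmetric Gaussian noise of even order $p\geq 4$, as $N\to\infty$ at fixed $n$. With finitely many exceptions, the number of eigenvalues above any energy below the top of the spectrum is of order $N^r$ for some $r\in\{n,n-2,\ldots\}$. The energies at which $r$ drops are growth rates of explicit walks on graphs. Write the fraction of eigenvalues above $x$ times the largest as $N^{-ng(x)}$. For large $n$, we show that $g$ vanishes at small $x$ and is bounded away from zero near $x=1$, so the answer to the question is yes. If we then take $p\to\infty$, we find $g(\xi^{p/2})\to\max(2\xi-1,0)^2$.

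It follows that, for $p=4$ and for large $p$, Hastings's one-step detection algorithm has a polynomial speedup at weak signal, but not a quadratic one. We measure the speedup, as he does, against the boson number at which the energy of the spike crosses the largest eigenvalue of the noise. Its power lies between $32/27$ and $1.74$ for $p=4$, and tends to $24-16\sqrt2\approx1.37$ as $p\to\infty$.
\end{abstract}
\maketitle

The spectral algorithms for tensor PCA \cite{wein,hastings20} turn a tensor of order $p$ and dimension $N$ into a large matrix. In Ref.~\cite{hastings20} this matrix is a Hamiltonian on $n$ bosons. A spike in the tensor produces a state whose energy grows faster with $n$ than the largest eigenvalue of the noise, so the spike can be detected once $n$ passes a crossing point $\nEq$. This takes time roughly $N^{\nEq}$ classically and $N^{\nEq/4}$ on a quantum computer.

In Ref.~\cite{hastings26}, Hastings observed that one may not need to wait for the crossing. It suffices that few eigenvalues of the noise lie above the energy of the spike. Suppose that the fraction of eigenvalues above $x$ times the largest one is $N^{-ng(x)}$. His algorithm projects a chosen input state onto these eigenvalues, and it works when $g>1/2$. The matrix Chernoff bound suggests $g(x)=x^2$, and for $p=4$ this would halve the number of bosons.

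However, the Chernoff bound overestimates the largest eigenvalue by a factor $\sqrt{\log N}$, as Kothari and Xu \cite{kx} showed for the closely related Kikuchi matrix. A note added to Ref.~\cite{hastings26} therefore withdraws the claim of a proven speedup. The last section of that paper points out that $g(x)=x^2$ should fail at small $x$. It leaves open whether the fraction becomes polynomially small at some $x<1$, and reports inconclusive numerics for $n=p=4$.

The closest later work is by Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang \cite{bknpw}. They found the limiting spectral distribution of the Kikuchi matrix and asked whether there are eigenvalues outside its support. For a complex variant they proved that there are none. If the same were true of the bosonic Hamiltonian, then $g$ would vanish for all $x<1$ and no speedup would remain. The limiting distribution cannot settle the matter, since it does not see a polynomially small fraction of the eigenvalues.

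Here we count the eigenvalues of the bosonic Hamiltonian at every polynomial scale. There is a bulk of order $N^n$ eigenvalues. Past its edge the count falls to order $N^{n-2}$, past a second edge to order $N^{n-4}$, and so on, where some of the edges may coincide. For large $n$ the first and last edges differ by a constant factor. So the property requested in Ref.~\cite{hastings26} holds, although it does not come from a Gaussian tail.

The reason for the steps is that a real tensor has only orthogonal symmetry, so two bosons can form an invariant pair $N^{-1/2}\sum_\mu|\mu\mu\rangle$. When the Hamiltonian acts on one boson of a pair, it leaves the other boson attached to the same copy of the noise tensor. There are then more ways to undo the step, and this raises the energy. Each pair costs a factor $N^2$ in the number of states. We describe states by tensor networks, and the number of pairs is then replaced by a minimum cut, which is conserved as $N\to\infty$.

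Several tools are borrowed. Nearly orthogonal bases of tensor networks were used for tensor PCA by Kunisky, Moore and Wein \cite{kmw}, and their Gram matrix is familiar from the Weingarten calculus \cite{cs}. The relation between minimum cuts and ranks, for networks built from one random tensor, is studied in Ref.~\cite{hastings17}. Creation operators are applied to Gaussian matrices in Refs.~\cite{bknpw,fock}. We pass from moments to eigenvalue counts by the polynomial method of Chen, Garza-Vargas, Tropp and van Handel \cite{cgtv,cgv}; a staircase of another kind, for the probability of an outlier in a random regular graph, appears in Ref.~\cite{cgtv}.

Throughout, $N\to\infty$ first. ``With high probability'' refers to this limit, and constants may depend on $n$ and $p$ unless we are taking a further limit in those parameters. In \cref{background} we state the results on the spectrum, \cref{staircase,edges}. In \cref{algorithm} we deduce the speedup, \cref{speedup}. In \cref{diagrams,counting} we prove \cref{staircase}, and in \cref{upper,trial} we prove \cref{edges}.

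\section{Background and Results}
\label{background}
Let $p=2k\geq4$, let $n\geq k$, and put $L=\binom nk$. The noise $G$ is a real symmetric centered Gaussian tensor with
\[
\expec[G_{\mu_1\ldots\mu_p}G_{\nu_1\ldots\nu_p}]=\sum_{\sigma\in S_p}\prod_{i=1}^p\delta_{\mu_i,\nu_{\sigma(i)}}.
\]
This is a constant multiple of the symmetrization of a tensor with independent standard entries. We observe $T_0=\lambda\vsig^{\otimes p}+G$, where $|\vsig|=\sqrt N$. In the spiked case $\lambda=\beta N^{-p/4}$ for a fixed $\beta>0$, and in the unspiked case $\lambda=0$.

For a set $S$ of $k$ bosons, let $T_S$ be the tensor $T$, viewed as an $N^k$-by-$N^k$ matrix, acting on those bosons. Define
\be
X(T)=\frac{1}{\sqrt{k!\,N^k}}\sum_{|S|=k}T_S,
\ee
restricted to the symmetric subspace of $(\mathbb C^N)^{\otimes n}$. Up to a scalar, this is the Hamiltonian of Refs.~\cite{hastings20,hastings26}. Write $\Pis$ for the projector onto that subspace and $X=X(G)$. Let $\cN(E)$ be the number of eigenvalues of $X$ which are at least $E$.

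Call an integer $r$ \emph{allowed} if $0\leq r\leq n$ and $n-r$ is even. In \cref{diagrams} we define \emph{edges} $1\leq E_{n,n}\leq E_{n,n-2}\leq\cdots$, one for each allowed $r$. They are growth rates of certain walks and do not depend on $N$. For real $s\leq n$, let $E_{n,s}$ mean $E_{n,r}$ for the smallest allowed $r\geq s$.

\begin{theorem}
\label{staircase}
Fix an even $p\geq4$, a number of bosons $n\geq p/2$, an allowed $r$, and an energy $E$.
\begin{itemize}
\item[(a)] If $E<E_{n,r}$, there is a $c>0$ such that $\cN(E)\geq cN^r$ with high probability.
\item[(b)] If $E>E_{n,r}$, then $\expec[\cN(E)]=O(N^{r-2})$.
\end{itemize}
Thus $\cN(E)$ is of order $N^r$ for $E_{n,r+2}<E<E_{n,r}$, and the largest eigenvalue of $X$ tends to $E_{n,0}$ in probability.
\end{theorem}

For example, with $p=4$ and $n=3$ we will find $E_{3,3}=2\sqrt3$ and $E_{3,1}=7/2$, so there are of order $N$ outliers. With $p=n=4$ we will find $E_{4,4}\leq4\sqrt2$ and $E_{4,0}\geq6$. So in the case simulated in Ref.~\cite{hastings26}, the fraction of eigenvalues above $0.95$ times the largest is $O(N^{-2})$.

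To describe the edges at large $n$, define for $0\leq\alpha\leq1$
\[
\cE_-(\alpha)=\liminf_{n\to\infty}\frac{E_{n,(1-\alpha)n}}{\sqrt{nL}},\qquad
\cE_+(\alpha)=\limsup_{n\to\infty}\frac{E_{n,(1-\alpha)n}}{\sqrt{nL}}.
\]
Both are nondecreasing. The edge of the bulk is at $\alpha=0$ and the top of the spectrum is at $\alpha=1$.

\begin{theorem}
\label{edges}
\begin{itemize}
\item[(a)] For every even $p\geq4$, we have $\cE_-(0)>0$ and $\cE_+(1)<\infty$, and $\cE_+(\alpha)<\cE_-(1)$ for all small enough $\alpha>0$.
\item[(b)] For $p=4$,
\[
\cE_+(\alpha)\leq\frac{7+2\alpha}{6},\qquad \cE_-(0)\geq\frac{16\sqrt2}{27},\qquad\cE_-(1/2)\geq1.14,\qquad\cE_-(1)\geq\frac{16\sqrt6}{27}>1.45.
\]
\item[(c)] For fixed $0<\alpha\leq1$ and $k=p/2\to\infty$,
\[
\cE_\pm(\alpha)^2=(1+o(1))\,\frac{(1+\sqrt\alpha)^{2k+2}}{e\sqrt\pi\,\alpha^{1/4}\,k^{5/2}}.
\]
\end{itemize}
\end{theorem}

We can now read off the scaling function. For $0<x<1$, let $g_n(x)=1-r/n$, where $r$ is the largest allowed value with $E_{n,r}>xE_{n,0}$. By \cref{staircase}, the expected fraction of eigenvalues above $xE_{n,0}$ is $\Theta(N^{-ng_n(x)})$ for all but finitely many $x$. By definition, $g_n(x)\leq\alpha$ exactly when $E_{n,(1-\alpha)n}>xE_{n,0}$. For large $n$ this holds if $x<\cE_-(\alpha)/\cE_+(1)$, and it fails if $x>\cE_+(\alpha)/\cE_-(1)$. So,

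\begin{corollary}
\label{gcor}
For every even $p\geq4$ there are $0<x_0<x_1<1$ such that $g_n(x)=0$ for $x\leq x_0$ and large $n$, while $\liminf_n g_n(x)>0$ for $x\geq x_1$. For $p=4$ we may take $x_0=0.55$ and $x_1=0.81$, and
\[
\liminf_{n\to\infty}g_n(x)\geq\frac{16\sqrt6}{9}\,x-\frac72.
\]
For fixed $0<\xi<1$, both $\liminf_ng_n(\xi^{p/2})$ and $\limsup_ng_n(\xi^{p/2})$ tend to $\max(2\xi-1,0)^2$ as $p\to\infty$.
\end{corollary}

\section{The Algorithm}
\label{algorithm}
The algorithm of Ref.~\cite{hastings26} first adds noise to $T_0$, following Ref.~\cite{sokb}, to obtain two tensors $T^\pm=\lambda^\pm\vsig^{\otimes p}+G^\pm$. Here $G^+$ is distributed as $G$, and $G^-$ is independent of $G^+$ and complex, with real and imaginary parts independent copies of $G/\sqrt2$. Also $\lambda^+=(1-o(1))\lambda$ and $\lambda^-=\Theta(\lambda/\log N)$.

In the spiked case, $\psiideal=N^{-n/2}\vsig^{\otimes n}$ is an eigenvector of $X(\lambda\vsig^{\otimes p})$ with eigenvalue
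\[
\esig=\beta L/\sqrt{k!}.
\]
Take $n$ to be a multiple of $2p$. We fix particular values for the cutoff and the threshold, which Ref.~\cite{hastings26} specifies up to subleading terms.

\begin{algorithm}
\caption{Projection test of Ref.~\cite{hastings26}}
\begin{itemize}
\item[1.] Let $\Pi$ project onto the eigenvectors of $X(T^+)$ in the symmetric subspace with eigenvalue at least $\ecut=(1-n^{-1/4})\esig$.
\item[2.] Let $w=|\Pi\,(T^-/|T^-|)^{\otimes n/p}|^2$. Report a spike if $w\geq N^{-n/2-1}$.
\end{itemize}
\label{test}
\end{algorithm}

The implementations given there take time $N^{n+o(n)}$ classically and $N^{n/4+o(n)}$ quantumly. They use an approximate projector, which lies between two exact projectors with cutoffs $o(1)$ apart, up to a negligible error. The next lemma has strict inequalities on $\ecut$ and polynomial room on both sides of the threshold, so it covers these implementations too.

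\begin{lemma}
\label{weights}
The following hold with high probability. In the unspiked case, $w\leq N^{-n/2-3/2}$ if $\ecut>E_{n,n/2}$, and $w\geq N^{-n/2-1/2}$ if $\ecut<E_{n,n/2}$. In the spiked case, $w\geq N^{-n/2-1/2}$ if $\esig\geq3n^{1/4}\sqrt L$.
\begin{proof}
In both cases $|T^-|^2=\Theta(N^p)$ with high probability, so $w=\Theta(N^{-n})Q$ with $Q=|\Pi(T^-)^{\otimes n/p}|^2$.

Consider the unspiked case and condition on $G^+$. By Wick's theorem, the average of $\Pis(|G^-\rangle\langle G^-|)^{\otimes n/p}\Pis$ is $C\,\Pis$ for a constant $C>0$. So $\expec[Q\,|\,G^+]=C\,\tr(\Pi)$. The first claim follows from \cref{staircase}(b) and Markov's inequality. The second follows from \cref{staircase}(a) and the Carbery--Wright inequality \cite{cw}: a nonnegative polynomial $Q$ of degree $q$ in Gaussian variables, with positive mean, obeys $\Pr[Q\leq\epsilon\,\expec Q]=O(q\epsilon^{1/q})$.

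For the spiked case we follow Ref.~\cite{hastings26}. Rotate $\vsig$ onto the first axis. Then $\expec\langle G_S\psiideal|G_{S'}\psiideal\rangle$ is $(1+o(1))k!N^k$ for $S=S'$ and $O(N^{k-1})$ otherwise, so $\expec|X\psiideal|^2\to L$. The norm $|X\psiideal|$ is an $O(N^{-k/2})$-Lipschitz function of $G$, so it concentrates. Hence $|(X(T^+)-\esig)\psiideal|^2\leq4L$ with high probability. By Chebyshev's inequality, $\phi=\Pi\psiideal$ then obeys $\langle\phi|\psiideal\rangle\geq5/9$.

Condition on $\vsig$ and $G^+$, and expand $\langle\phi|(T^-)^{\otimes n/p}\rangle$ in powers of $G^-$. The constant term is $(\lambda^-N^k)^{n/p}\langle\phi|\psiideal\rangle$. By Wick's theorem, a term with $j$ factors of $G^-$ has root mean square $O((\lambda^-N^k)^{n/p-j})$. Since $\lambda^-N^k\to\infty$, the constant term dominates. So $w=\Omega((\lambda^-)^{2n/p})$, which is at least $N^{-n/2-o(1)}$.
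\end{proof}
\end{lemma}

Among multiples of $2p$, let $\nEq$ be the smallest $n$ with $\esig>E_{n,0}$. This is the crossing point of Ref.~\cite{hastings26}, with the true largest eigenvalue in place of an upper bound. Let $n_*$ be the smallest such multiple for which \cref{test} is correct with high probability in both cases. The power of the speedup, classical or quantum, is $\nEq/n_*$. A quadratic speedup would mean that this ratio tends to $2$.

\begin{theorem}
\label{speedup}
For $p=4$, every limit point of $\nEq/n_*$ as $\beta\to0$ lies in $[32/27,\,1.74]$. For general even $p$, these limit points tend to $24-16\sqrt2$ as $p\to\infty$.
\begin{proof}
By \cref{weights}, the test fails if $\ecut<E_{n,n/2}$. Since the edges are at least $1$, both $n_*$ and $\nEq$ diverge as $\beta\to0$. For large $n$ the test succeeds if $\ecut>E_{n,n/2}$, since $\cE_-(0)>0$ then gives $\esig=\Omega(\sqrt{nL})$, which meets the last condition of the lemma.

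Both $\esig/\sqrt{nL}$ and $\ecut/\sqrt{nL}$ equal $(1+o(1))\beta n^{(k-1)/2}/k!$. So every limit point lies between
\[
\Bigl(\frac{\cE_-(1)}{\cE_+(1/2)}\Bigr)^{2/(k-1)}\qquad\text{and}\qquad\Bigl(\frac{\cE_+(1)}{\cE_-(1/2)}\Bigr)^{2/(k-1)}.
\]
For $k=2$, \cref{edges}(b) shows that the first is at least $32/27$ and the second is at most $(1.5/1.14)^2<1.74$. By \cref{edges}(c), both tend to $4/(1+2^{-1/2})^2=24-16\sqrt2$ as $k\to\infty$.
\end{proof}
\end{theorem}

\section{The Hamiltonian on Diagrams}
\label{diagrams}
Take $n$ points called \emph{legs}, $m$ points called \emph{roots}, and $t$ \emph{vertices}, each consisting of $p$ points called \emph{ports}. A \emph{diagram} $\Gamma$ is a perfect matching of all these points, up to the action of $\cG=S_n\times S_m\times(S_p\wr S_t)$. Its stabilizer is $\Aut(\Gamma)$. We call the elements of the matching \emph{lines}, and we call a line between two legs a \emph{pair}. A leg is \emph{on} a vertex if it is matched to one of its ports. For allowed $r$, let $\Omega_r$ be the diagram with no vertices, $r$ lines from roots to legs, and $(n-r)/2$ pairs.

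For a set $Z$ of vertices, count the lines with exactly one end among the legs and the ports of $Z$. Let $\cut(\Gamma)$ be the minimum of this count over $Z$. It is an allowed integer because $p$ is even. By Menger's theorem, it is also the largest number of paths from roots to legs with no line in common.

There are two kinds of move. For a set $S$ of $k$ legs, the \emph{up move} turns these legs into $k$ ports of a new vertex and matches the other $k$ ports to $k$ new legs. Call the result $\Gamma+S$, and call the set of new legs $S$ again. A set $S$ of $k$ legs on a common vertex is \emph{removable}. The \emph{down move} at $S$ deletes these legs and their ports and turns the other $k$ ports of the vertex into legs. Call the result $\Gamma-S$.

These moves are inverse to each other, and they preserve the cut. Indeed, paths ending in $S$ can be continued through the new vertex, and paths in $\Gamma+S$ can be stopped when they first reach it.

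Let $u$ be the number of up moves from $\Gamma$ to $\Gamma'$, and let $d$ be the number of down moves from $\Gamma'$ to $\Gamma$. Then
\be
\label{balance}
u\,|\Aut(\Gamma')|=k!\,d\,|\Aut(\Gamma)|.
\ee
To see this, count the choices of $S$ together with an isomorphism $\Gamma+S\to\Gamma'$. Such a choice is the same as a removable set $S'$, a bijection from the new legs to $S'$, and an isomorphism $\Gamma\to\Gamma'-S'$. The same count works if moves are sorted into types $\sigma$ which depend only on the isomorphism class of $(\Gamma',S')$. So \cref{balance} holds for each type, and
\be
\label{types}
\sqrt{ud}=\sum_\sigma\sqrt{u_\sigma d_\sigma}.
\ee

Form a Hilbert space with orthogonal basis $|\Gamma\rangle$ and $\langle\Gamma|\Gamma\rangle=|\Aut(\Gamma)|/k!^{\,t}$. Let
\[
R|\Gamma\rangle=\sum_S|\Gamma+S\rangle,\qquad h=R+R^\dagger.
\]
By \cref{balance}, $R^\dagger|\Gamma\rangle$ is the sum of $|\Gamma-S\rangle$ over removable $S$, and the matrix elements of $R$ between normalized basis vectors are $\sqrt{ud}$. A diagram has at most $L$ moves of each kind, so $\|R\|\leq L$.

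The operator $h$ preserves the cut. We define $E_{n,r}$ to be its norm on the diagrams with cut at least $r$. These diagrams can be complicated, but the norm is already seen from $\Omega_r$.

\begin{lemma}
\label{walks}
Let $b_j(r)$ be the number of sequences of $j$ up moves and $j$ down moves, in any order, starting from $\Omega_r$. Then $E_{n,r}=\lim_jb_j(r)^{1/2j}$. This is the top of the support of the spectral measure of $h$ in the state $|\Omega_r\rangle$, or in any diagram reachable from it.
\begin{proof}
The matrix $h$ is symmetric and nonnegative. So within a connected component, all diagonal entries of $h^{2j}$ have the same growth rate, and this rate gives the norm on the component. Odd powers have zero diagonal, so the spectral measures are symmetric.

Every component contains a diagram $\Gamma_0$ with no removable set. Suppose $r'$ of its legs are not in pairs, so that $r'\geq\cut(\Gamma_0)$. Each vertex of $\Gamma_0$ has more than $k$ ports matched to ports or roots. Moves do not change these lines until some vertex of $\Gamma_0$ is deleted, so no vertex of $\Gamma_0$ can be the first to be deleted. The partners of the $r'$ legs therefore behave as roots, and sequences of moves from $\Gamma_0$ correspond to sequences from $\Omega_{r'}$.

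A sequence from $\Omega_{r'}$ with equally many up and down moves ends with no vertices and with cut $r'$, so it ends at $\Omega_{r'}$. Hence the diagonal entry of $h^{2j}$ at $\Gamma_0$ is $b_j(r')$.

Finally, deleting two roots and matching their partners takes $\Omega_r$ to $\Omega_{r-2}$, and maps sequences of moves injectively to sequences of moves. So $b_j(r')\leq b_j(r)$ for $r'\geq r$.
\end{proof}
\end{lemma}

In particular $E_{n,r}^2\geq b_1(r)\geq L\geq1$.

We now relate $h$ to $X$ by a formula which is exact at finite $N$. Given $\Gamma$, put $G$ on each vertex and $N^{-1/2}\delta_{\mu\nu}$ on each line, and sum over the indices at the ports. Wick order the result, that is, project it onto Hermite polynomials of degree $t$. Then average over permutations of the legs and of the roots, and multiply by $k!^{-t/2}$. This gives a random matrix $J|\Gamma\rangle$ from $m$ bosons to $n$ bosons. Extend $J$ linearly, and give such matrices the inner product $n!\,m!\,\expec[\tr(F^TF')]$.

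For matchings $\pi,\pi'$ with $\ell$ lines each, let ${\rm dist}(\pi,\pi')$ be $\ell$ minus the number of loops in their union. By Wick's theorem, diagrams with different $t$ have orthogonal images under $J$. For equal $t$, the inner product of the images is $\langle\Gamma'|W(1/N)|\Gamma\rangle$, where
\[
\langle\Gamma'|W(z)|\Gamma\rangle=k!^{-t}\sum_{\gamma\in\cG}z^{{\rm dist}(\pi',\gamma\pi)}
\]
and $\pi,\pi'$ represent $\Gamma,\Gamma'$. Note that $W(0)$ is the identity. Define
\[
M(z)=R+W(z)^{-1}R^\dagger W(z).
\]

\begin{lemma}
\label{exact}
Fix an allowed $m$. Let $q\geq1$, and truncate the operators to diagrams with $m$ roots and at most $q$ vertices. There is a constant $C$, independent of $q$, with the following properties.
\begin{itemize}
\item[(a)] Write $W(z)=1+\sum_{a\geq1}z^aW_a$ and $M(z)=h+\sum_{a\geq1}z^aM_a$. Then $W_a$ and $M_a$ have norm at most $(Cq^2)^a$ and change the cut by at most $2a$.
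\item[(b)] If $N\geq2Cq^2$, then $XJ|\Gamma\rangle=JM(1/N)|\Gamma\rangle$ whenever $\Gamma$ has fewer than $q$ vertices.
\end{itemize}
\begin{proof}
(a) The map $|\Gamma\rangle\mapsto(k!^{\,t}|\cG|)^{-1/2}\sum_\gamma|\gamma\pi\rangle$ is an isometry into the space with matchings as an orthonormal basis. Under it, $W_a$ is a restriction of the $0$--$1$ matrix which joins matchings at distance $a$.

A \emph{switch} re-pairs the four ends of two lines. Two matchings at distance $a$ are connected by $a$ switches, since a loop with $j$ lines from each is undone by $j-1$ switches. A matching has fewer than $\ell^2$ switches, where $\ell\leq n+kq$, so $\|W_a\|\leq\ell^{2a}$. A switch changes the number of lines leaving any set by at most $2$, so $W_a$ changes the cut by at most $2a$. The claims for $M_a$ follow by expanding $W^{-1}$ in a geometric series.

(b) Multiplication by $X$ raises or lowers the Hermite degree by one. The raising part attaches one vertex and $k$ lines, so it sends $J|\Gamma\rangle$ to $JR|\Gamma\rangle$. The lowering part contracts the new copy of $G$ with a vertex. Since the covariance is a sum of products of Kronecker deltas, it sends $J|\Gamma\rangle$ to $JR'|\Gamma\rangle$ for some operator $R'$ which lowers $t$ by one.

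The matrix $X$ is symmetric, so the two parts are adjoint to each other. This says that $WR'=R^\dagger W$ at $z=1/N$. By (a), after enlarging $C$, the operator $W(1/N)$ is invertible.
\end{proof}
\end{lemma}

We have $J|\Omega_r\rangle=N^{-r/2}V_r$, where $V_r$ appends $(n-r)/2$ normalized pair states to a symmetric state of $r$ bosons and then applies $\Pis$. Thus $\|V_r\|\leq1$ and $V_n=\Pis$. So, for a polynomial $f$ of degree at most $q$ and $N\geq2Cq^2$,
\be
\label{moments}
N^{-r}\,\expec[\tr(V_r^Tf(X)V_r)]=\frac{1}{n!\,r!}\,\langle\Omega_r|W(z)f(M(z))|\Omega_r\rangle\Big|_{z=1/N}.
\ee

\section{Counting Eigenvalues}
\label{counting}
We first prove \cref{staircase}(a). Consider the random measure $\rho_N(f)=N^{-r}\tr(V_r^Tf(X)V_r)$, which has mass at most $1$. By \cref{moments}, its expected moments converge to those of a measure $\rho$, which is a positive multiple of the spectral measure of $h$ in $|\Omega_r\rangle$.

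The moments also concentrate. The matrix $X$ is $O(N^{-k/2})$-Lipschitz in operator norm as a function of the independent Gaussians. All moments of $\|X\|$ are bounded, since each $G_S$ is a fixed linear combination of $N^k$-by-$N^k$ matrices with independent standard entries. The gradient of $\rho_N(x^j)$ has length $O(N^{-k/2}\|X\|^{j-1})$, so the Gaussian Poincar\'e inequality bounds its variance by $O(N^{-k})$.

Hence $\rho_N\to\rho$ weakly in probability. If $E<E_{n,r}$, then $\rho((E,\infty))>0$ by \cref{walks}. Since $\cN(E)\geq N^r\rho_N((E,\infty))$, part (a) follows.

For part (b), let $\mu_N(f)=N^{-n}\expec[\tr f(X)]$. For a polynomial $f$, let $F_f(z)$ be the function on the right of \cref{moments} with $r=n$, and let $\nu_j(f)$ be its coefficient of $z^j$. This does not depend on the truncation. The next lemma is the polynomial method of Refs.~\cite{cgtv,cgv}, with Cauchy's estimates in place of their polynomial inequalities.

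\begin{lemma}
\label{expansion}
Each $\nu_j$ extends to a compactly supported distribution. For every bounded smooth $f$ and every integer $a\geq1$,
\[
\mu_N(f)=\sum_{j<a}\nu_j(f)N^{-j}+O(N^{-a}).
\]
\begin{proof}
Let $K=4(2L+1)$, and let $\chi_q(x)=\cos(q\arccos(x/K))$ be the Chebyshev polynomial. By \cref{exact}(a), there is a $c>0$ such that $\|M(z)-h\|\leq1/q$ and $\|W(z)\|\leq2$ for $|z|\leq cq^{-3}$. On the contour at distance $2/q$ from $[-2L,2L]$, the resolvent of $M(z)$ then has norm at most $q$, while $\chi_q=O(1)$. So $F_{\chi_q}(z)=O(q)$ on this disc. Cauchy's estimates give, for $q\geq1$ and $N\geq2q^3/c$,
\be
\label{cauchy}
\nu_j(\chi_q)=O(q^{3j+1}),\qquad\mu_N(\chi_q)-\sum_{j<a}\nu_j(\chi_q)N^{-j}=O(q^{3a+1}N^{-a}).
\ee
For $q=0$ the function $F_{\chi_0}$ is a fixed polynomial.

On $[-K,K]$ write $f=\sum_qf_q\chi_q$. For every $b$ we have $f_q=O(q^{-b}\|f\|_{C^b[-K,K]})$. So $\nu_j(f)=\sum_qf_q\nu_j(\chi_q)$ defines a compactly supported distribution.

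Let $\tilde f$ be the sum of the terms with $q\leq q_0=\lfloor N^{1/4}\rfloor$. Summing \cref{cauchy} gives the claimed expansion for $\mu_N(\tilde f)$, since $\nu_j(f-\tilde f)$ is smaller than any power of $1/N$. On $[-K,K]$, the difference $f-\tilde f$ is also smaller than any power of $1/N$. Outside this interval it is $O((2x/K)^{2q_0})$. Now \cref{moments} gives $\mu_N(x^{2q_0})=O((2L+1)^{2q_0})$, so the outside contributes only $O(4^{-q_0})$.
\end{proof}
\end{lemma}

The staircase comes from the following bound on the supports.

\begin{lemma}
\label{support}
The distribution $\nu_j$ is supported in $[-E_{n,n-j},E_{n,n-j}]$.
\begin{proof}
Up to a constant factor, $\nu_j(x^q)$ is a sum of $O(q^j)$ terms
\[
\langle\Omega_n|W_{a_0}\,h^{q_0}M_{a_1}h^{q_1}\cdots M_{a_l}h^{q_l}|\Omega_n\rangle,\qquad a_0+\cdots+a_l=j,
\]
where $W_0=1$ and $q_0+\cdots+q_l\leq q$. Both ends have cut $n$. By \cref{exact}(a), reaching a diagram with cut $r$ takes total order at least $(n-r)/2$ in $z$, and returning takes as much again. So only diagrams with cut at least $n-j$ contribute, and on these $\|h\|\leq E_{n,n-j}$. The other factors have total norm $O(q^{2j})$. Hence $\nu_j(x^q)=O(q^{3j}E_{n,n-j}^{\,q})$.

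A compactly supported distribution $\nu$ is supported in $[-b,b]$, where $b=\limsup_q|\nu(x^q)|^{1/q}$ \cite{cgtv}. Indeed, the moment series continues its Stieltjes transform analytically across the rest of the real axis.
\end{proof}
\end{lemma}

Now let $E>E_{n,r}$. Choose a smooth $f$ with values in $[0,1]$ which equals $1$ on $[E,\infty)$ and vanishes on a neighborhood of $(-\infty,E_{n,r}]$. For $j\leq n-r+1$ we have $E_{n,n-j}\leq E_{n,r-1}=E_{n,r}$, so $\nu_j(f)=0$. Therefore $\expec[\cN(E)]\leq N^n\mu_N(f)=O(N^{r-2})$. Applying (a) and (b) to the smallest allowed $r$ gives the limit of the largest eigenvalue. This completes the proof of \cref{staircase}.

\section{Upper Bounds on the Edges}
\label{upper}
The dimension $N$ plays no role in this section or the next, and error terms now refer to large $n$. We use a form of the Schur test.

\begin{lemma}
\label{schur}
Give each removable set a weight $\omega(\Gamma,S)>0$ which is invariant under isomorphism. Let $\Delta(\Gamma)$ be the total weight of the removable sets of $\Gamma$. Then
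\[
E_{n,r}^2\leq4\sup_{\cut(\Gamma)\geq r}\ \sum_{|S|=k}\frac{\Delta(\Gamma+S)}{\omega(\Gamma+S,S)}.
\]
\begin{proof}
Sort the moves by weight and work in the normalized basis. By \cref{types} and Cauchy--Schwarz,
\[
|(R\psi)_{\Gamma'}|^2=\Bigl|\sum_{\Gamma,\omega}\sqrt{u_\omega d_\omega}\,\psi_\Gamma\Bigr|^2\leq\Delta(\Gamma')\sum_{\Gamma,\omega}\frac{u_\omega}{\omega}|\psi_\Gamma|^2.
\]
Sum over $\Gamma'$ and use $\|h\|\leq2\|R\|$ on the given range of cuts.
\end{proof}
\end{lemma}

Let us first do the two small examples with $p=4$. For $n=3$, if $\Gamma$ has no pair then each $\Gamma+S$ has exactly one removable set, so $R^\dagger R|\Gamma\rangle=3|\Gamma\rangle$. The three up moves from $\Omega_1$ all destroy its pair, and they give diagrams with $1$, $3$ and $3$ removable sets. So $R^\dagger R|\Omega_1\rangle=7|\Omega_1\rangle$. Thus the Lanczos coefficients of $h$ are $\sqrt3,\sqrt3,\ldots$ from $\Omega_3$ and $\sqrt7,\sqrt3,\sqrt3,\ldots$ from $\Omega_1$. These two Jacobi matrices have norms $2\sqrt3$ and $7/2$.

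For $n=4$ and cut $4$, there are no pairs and no vertex has more than two legs. Take $\omega=1$. Then $\Delta(\Gamma+S)$ is $2$ if the complement of $S$ is removable in $\Gamma$, and $1$ otherwise. The sum in \cref{schur} is $6+\Delta(\Gamma)\leq8$, so $E_{4,4}\leq4\sqrt2$. On the other hand, $\Omega_0$ is joined to the single vertex with four legs by a matrix element $\sqrt{4\cdot6}$. That diagram is joined to a diagram with two vertices by $\sqrt{6\cdot2}$. These three states give $E_{4,0}\geq\sqrt{24+12}=6$.

\begin{lemma}
\label{upper4}
For $p=4$ we have $\cE_+(\alpha)\leq(7+2\alpha)/6$.
\begin{proof}
Let $\cut(\Gamma)\geq(1-\alpha)n$. Let $Z$ be the set of vertices with at least two legs, and let $Z_1$ be the set with exactly one. A leg has class 1 if it is in a pair, class 2 if it is on a vertex of $Z$, and class 3 otherwise. Let $y_an$ be the number of legs of class $a$.

On each vertex of $Z$, set aside two ports which carry legs. Each of the two remaining ports has class 1 if it is matched to a leg, class 2 if it is matched to a port in $Z\cup Z_1$, and class 3 otherwise. Let $m_a$ be the total number of such ports of class $a$. Counting the legs on $Z$ gives $2m_1+m_2+m_3=y_2n$.

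Let $m'$ be the number of lines between $Z$ and $Z_1$. The cut defined by $Z$ has $y_3n+m_3+m'$ lines. The cut defined by $Z\cup Z_1$ has at most $3y_3n+m_3-m'$ lines. Averaging the two, we get $m_3\geq(1-\alpha-2y_3)n$.

Let $(\gamma_1,\gamma_2,\gamma_3)=(2,1,2/3)$. If the two remaining ports of a vertex have classes $a,b$, divide the weight $\gamma_a+\gamma_b$ equally among its $1$, $3$ or $6$ removable sets. Call the weight of each $\omega_{ab}$. With $Y=y_1+y_3/3$, we then have
\[
\Delta(\Gamma)=y_2n-\frac{m_3}{3}\leq\Bigl(\frac{2+\alpha}{3}-Y\Bigr)n.
\]
A move changes $Y$ by $O(1/n)$, so the same bound holds for each $\Delta(\Gamma+S)$ up to $O(1)$.

For all but $O(n)$ sets $S$, the two legs are neither in the same pair nor on the same vertex. The ports which they become in $\Gamma+S$ then have the same classes as the legs had. The inverse weights are
\[
(\omega_{ab}^{-1})=\begin{pmatrix}3/2&1&9/8\\1&1/2&3/5\\9/8&3/5&3/4\end{pmatrix}.
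\]
Entry by entry, $\omega_{ab}^{-1}\leq c_a+c_b$ with $(c_1,c_2,c_3)=(3/4,1/4,5/12)$. So $\sum_{a,b}y_ay_b\,\omega_{ab}^{-1}\leq2\sum_ac_ay_a=1/2+Y$. By \cref{schur},
\[
\cE_+(\alpha)^2\leq4\max_Y\Bigl(\frac{2+\alpha}{3}-Y\Bigr)\Bigl(\frac12+Y\Bigr)\leq\Bigl(\frac{7+2\alpha}{6}\Bigr)^2.\qedhere
\]
\end{proof}
\end{lemma}

For general $k$, define
\[
\phi_i(y)=\binom{k+i}{k}\binom kiy^i(1-y)^{k-i},\qquad\Phi(y)=\sum_{i=0}^k\phi_i(y).
\]

\begin{lemma}
\label{upperk}
For every $b>0$,
\[
\cE_+(\alpha)^2\leq4\max_{0\leq y\leq\alpha}\,(\alpha-y+b)\sum_{i=0}^k\frac{\phi_i(y)}{2i+b(k+i)}.
\]
\begin{proof}
Let $\cut(\Gamma)\geq(1-\alpha)n$. Suppose $yn$ legs are in pairs and $t_i$ vertices have $k+i$ legs, for $0\leq i\leq k$. The cut defined by these vertices has at most $n-yn-2\sum_iit_i$ lines. So $2\sum_iit_i\leq(\alpha-y)n$. Also $\sum_i(k+i)t_i\leq n$.

Divide the weight $2i+b(k+i)$ equally among the $\binom{k+i}{k}$ removable sets on such a vertex. Then $\Delta(\Gamma+S)\leq(\alpha-y+b)n+O(1)$. The new vertex has $k+i$ legs for a fraction $\binom kiy^i(1-y)^{k-i}+O(1/n)$ of the sets $S$. Now apply \cref{schur}.
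\end{proof}
\end{lemma}

Taking $b=1$ shows that $\cE_+(1)<\infty$ and that
\be
\label{bulkupper}
\lim_{\alpha\to0}\cE_+(\alpha)^2\leq4/k.
\ee

For large $k$ we need two facts, both uniform for $y\leq1$ bounded away from $0$. First, Vandermonde's identity $\binom{k+i}{k}=\sum_j\binom kj\binom ij$ and Laplace's method give
\be
\label{Phi}
\Phi(y)=\sum_j\binom kj^2y^j=\int_{-\pi}^{\pi}|1+\sqrt y\,e^{\mathrm{i}\vartheta}|^{2k}\frac{d\vartheta}{2\pi}=(1+o(1))\frac{(1+\sqrt y)^{2k+1}}{2y^{1/4}\sqrt{\pi k}}.
\ee
Second, the ratio
\[
\frac{\phi_{i+1}(y)}{\phi_i(y)}=\frac{(k-i)(k+i+1)}{(i+1)^2}\cdot\frac{y}{1-y}
\]
decreases in $i$ and passes through $1$ at $i=k\sqrt y+O(1)$. It is bounded away from $1$ when $|i/k-\sqrt y|$ is bounded away from $0$. So for fixed $\epsilon>0$, the terms with $|i/k-\sqrt y|>\epsilon$ make up an exponentially small fraction of $\Phi(y)$.

Fix $\alpha>0$, put $s=\sqrt\alpha$, and take $b=k^{-2}$ in \cref{upperk}. For $y\leq\alpha/2$ the sum is at most $k\Phi(\alpha/2)$, which is exponentially smaller than $\Phi(\alpha)$. For $y\geq\alpha/2$ the sum is $(1+o(1))\Phi(y)/(2k\sqrt y)$. By \cref{Phi}, the maximum is then attained at $y=\alpha-v/k$ with $v$ bounded, where $\Phi(y)=(1+o(1))\Phi(\alpha)e^{-v/(s+s^2)}$. The maximum of $ve^{-v/(s+s^2)}$ is $(s+s^2)/e$. So,
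\be
\label{largek}
\cE_+(\alpha)^2\leq(1+o(1))\frac{2(1+s)}{ek^2}\,\Phi(\alpha).
\ee
By \cref{Phi}, this is the upper bound in \cref{edges}(c).

\section{Trial States}
\label{trial}
For the lower bounds we take superpositions of random diagrams. To keep the cut large, we orient some of the lines away from the roots.

In a \emph{marked diagram}, each port is marked \emph{in}, \emph{out} or \emph{plain}. A vertex of kind $0$ has $k$ in ports and $k$ out ports. A vertex of kind $i$, for $1\leq i\leq k$, has $k-i$ in ports and $k+i$ plain ports. Every line is either \emph{directed}, from a root or out port to a leg or in port, or \emph{undirected}, with each end a leg or a plain port.

In an up move, legs on directed lines become in ports and the other legs become plain ports. The $k$ remaining ports are marked out if all the chosen legs were on directed lines, and plain otherwise. Down moves are as before.

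These moves are again inverse to each other, so \cref{balance,types} hold and define an operator $\tilde h$. Forgetting the marks maps the closed walks from a marked diagram injectively to closed walks from the underlying diagram. Hence $\tilde h$ has norm at most $E_{n,r}$ on marked diagrams with cut at least $r$.

The trial state depends on the following parameters. A fraction $x_1$, $x_2$, $x_3$, $x_4$ of the legs is matched to roots, out ports, legs and plain ports, respectively. There are $\tau_in$ vertices of kind $i$, so the numbers of ports per leg are
\[
\varrho_{\rm in}=\sum_{i\geq0}(k-i)\tau_i,\qquad\varrho_{\rm out}=k\tau_0,\qquad\varrho_{\rm plain}=\sum_{i\geq1}(k+i)\tau_i.
\]
A fraction $\theta_0$ of the out ports and a fraction $\theta$ of the plain ports carry legs. A fraction $\varphi$ of the in ports is matched to roots. The parameters are nonnegative, the fractions are at most $1$, and we require
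\be
\label{consistent}
\sum_ax_a=1,\qquad x_2=\theta_0\varrho_{\rm out},\qquad x_4=\theta\varrho_{\rm plain},\qquad(1-\theta_0)\varrho_{\rm out}=(1-\varphi)\varrho_{\rm in}.
\ee
The number of roots per leg is $\varrho=x_1+\varphi\varrho_{\rm in}$. Put $\theta_i=\theta$ for $i\geq1$, and
\[
A=\sqrt{x_1\varphi}+\sqrt{x_2(1-\varphi)},\qquad B=\sqrt{x_3\theta}+\sqrt{x_4(1-\theta)}.
\]

\begin{lemma}
\label{lower}
Suppose that \cref{consistent} holds, together with one of the following:
\begin{itemize}
\item[(i)] $\alpha=1$;
\item[(ii)] $x_3=\varrho_{\rm plain}=0$;
\item[(iii)] $\varrho-(1-\theta)\varrho_{\rm plain}>1-\alpha$;
\item[(iv)] $\varrho>1-\alpha$ and $(p-1)(1-\theta)<1$.
\end{itemize}
Then
\be
\label{trialbound}
\cE_-(\alpha)\geq2\sum_{i=0}^k\Bigl[\binom ki\binom{k+i}{k}\tau_i\theta_i^k\Bigr]^{1/2}A^{k-i}B^i.
\ee
\begin{proof}
The \emph{profile} $\kappa$ of a marked diagram lists the number of vertices of each kind and the number of lines with each combination of ends. Any nonnegative integer list with the right totals of legs and ports is a profile. Let $P_\kappa$ be the law of a uniformly random matching with profile $\kappa$, so that $P_\kappa(\Gamma)\propto1/|\Aut(\Gamma)|$. Let $\psi_\kappa$ be the unit vector with entries $\sqrt{P_\kappa(\Gamma)}$ in the normalized basis.

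An up move has type $\sigma=(a_1,a_2,a_3,a_4)$ if $S$ has these numbers of legs matched to roots, out ports, legs outside $S$, and plain ports. We discard moves in which $S$ contains a whole pair, which can only lower the energy. A move of type $\sigma$ creates a vertex of kind $i=a_3+a_4$ and adds a fixed vector $\delta_\sigma$ to the profile.

By \cref{balance}, $P_\kappa(\Gamma)u_\sigma$ and $P_{\kappa+\delta_\sigma}(\Gamma')d_\sigma$ are proportional as functions of $(\Gamma,\Gamma')$. So these moves contribute exactly $\sqrt{U_\sigma D_\sigma}$ to $\langle\psi_{\kappa+\delta_\sigma}|\tilde h|\psi_\kappa\rangle$. Here $U_\sigma$ is the mean number of up moves of type $\sigma$ under $P_\kappa$, and $D_\sigma$ is the mean number of the reverse moves under $P_{\kappa+\delta_\sigma}$.

Let $\kappa$ be within $O(\sqrt n)$ of the values prescribed by the parameters. The out ports carrying legs, the plain ports carrying legs, and the in ports matched to roots are independent uniformly random subsets of given sizes. So
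\begin{align*}
U_\sigma/L&=\binom ki\binom{k-i}{a_1}\binom{i}{a_3}x_1^{a_1}x_2^{a_2}x_3^{a_3}x_4^{a_4}+o(1),\\
D_\sigma/n&=\tau_i\binom{k+i}{k}\theta_i^k\binom{k-i}{a_1}\binom{i}{a_3}\varphi^{a_1}(1-\varphi)^{a_2}\theta^{a_3}(1-\theta)^{a_4}+o(1).
\end{align*}

Keep only the types for which both main terms are nonzero. These change only entries of the profile which are of order $n$. Take a profile within $O(1)$ of the prescribed values, with the prescribed zero entries equal to zero. Translate it by all vectors of length at most $\sqrt n$ in the lattice generated by the $\delta_\sigma$, and let $\psi$ be the normalized sum of the resulting $\psi_\kappa$. A shift by $\delta_\sigma$ keeps all but a fraction $o(1)$ of these profiles in the set. Hence
\[
\langle\psi|\tilde h|\psi\rangle\geq(2-o(1))\sum_\sigma\sqrt{U_\sigma D_\sigma}.
\]
Summing over $a_1$ and $a_3$ by the binomial theorem gives $\sqrt{nL}$ times the right side of \cref{trialbound}, up to $o(\sqrt{nL})$.

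We know that $\|\tilde h\|=O(\sqrt{nL})$ from \cref{upperk}. So it remains to show that, under each $P_\kappa$, the cut is at least $(1-\alpha)n$ with probability $1-o(1)$. This is trivial in case (i).

Let there be $m$ roots, and consider a cut with the roots and a set $Z$ of vertices on one side. Let $Z'$ consist of the vertices $v\in Z$ of kind $i_v\geq1$, and let $\ell(Z')$ be the number of undirected lines inside $Z'$. The net number of directed lines leaving this side is $m-\sum_{Z'}(k-i_v)$. The number of undirected lines leaving it is $\sum_{Z'}(k+i_v)-2\ell(Z')$. So the cut has at least
\be
\label{cutlower}
m+2|Z'|-2\ell(Z')
\ee
lines. In case (ii), $Z'$ is empty and $m=n$. In case (iii), we use $m=(\varrho+o(1))n$ and $2\ell(Z')\leq((1-\theta)\varrho_{\rm plain}+o(1))n$.

In case (iv), explore the graph of lines between plain ports, starting from a given vertex. Each new vertex leads on average to at most $(p-1)(1-\theta)+o(1)<1$ further lines, and any bounded number of steps closes a cycle with probability $O(1/n)$. So the component is a tree with probability $1-o(1)$. Then, with probability $1-o(1)$, all but $o(n)$ of these lines lie in tree components. This gives $\ell(Z')\leq|Z'|+o(n)$ for every $Z'$, and \cref{cutlower} is at least $(\varrho-o(1))n$.
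\end{proof}
\end{lemma}

We finish the proof of \cref{edges} by choosing parameters.

\emph{The two ends.} For $\alpha=0$, use only vertices of kind $0$, with $x_2=1-x_1=2/(k+1)$ and $\theta_0=\varphi=(2k-2)/(2k-1)$. For $\alpha=1$, use only vertices of kind $k$, with $x_4=1-x_3=2/(k+1)$ and $\theta=(2k-2)/(2k-1)$. Then $A^2$ in the first case and $B^2$ in the second equal $2k^2/(2k^2+k-1)$. Cases (ii) and (i) give
\[
\cE_-(0)^2\geq\frac{4\eta_k}{k},\qquad\cE_-(1)^2\geq\binom{2k}{k}\frac{2\eta_k}{k},\qquad\eta_k=\frac{2}{k+1}\Bigl(\frac{2k-2}{2k-1}\Bigr)^{k-1}\Bigl(\frac{2k^2}{2k^2+k-1}\Bigr)^k.
\]
We have $\eta_2=256/729$, which gives the two values stated in \cref{edges}(b). Each of the last two factors of $\eta_k$ is at least $e^{-1/2}$. So $\binom{2k}{k}\eta_k\geq10/e>2$ for $k\geq3$, and also $6\eta_2>2$. Thus $\cE_-(1)^2>4/k$ for all $k\geq2$. Together with \cref{bulkupper}, this proves \cref{edges}(a).

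\emph{The midpoint for $p=4$.} Take
\[
(x_1,x_2,x_3,x_4)=(0.18,\,0.2,\,0.2,\,0.42),\qquad(\tau_0,\tau_1,\tau_2)=(0.2,\,0.12,\,0.06),
\]
with $\theta_0=1/2$, $\theta=0.7$ and $\varphi=8/13$. Then $(\varrho_{\rm in},\varrho_{\rm out},\varrho_{\rm plain})=(0.52,0.4,0.6)$, so \cref{consistent} holds and $\varrho=1/2$. We have $A>0.610$ and $B>0.729$, and the three terms of the sum in \cref{trialbound} exceed $0.083$, $0.264$ and $0.223$. Moving a sufficiently small amount from $x_3$ to $x_1$ puts us in case (iv). So $\cE_-(1/2)\geq1.14$, which with \cref{upper4} completes \cref{edges}(b).

\emph{Large $p$.} Fix $0<\alpha\leq1$ and $\epsilon>0$, and let $s=\sqrt\alpha$. Take $\tau_0=x_2=0$, $\varphi=1$, and
\[
\theta=1-\frac1{2k},\qquad x_1=(1-\alpha)\theta+\frac\epsilon k,\qquad x_3=\alpha-\frac{s+s^2+\epsilon}{k},\qquad x_4=\frac{(1+s)^2}{2k}.
\]
The $x_a$ sum to $1$. We have $A^2=x_1$ and $B^2=\alpha\theta-\epsilon/k+O(k^{-2})$. So $A^2+B^2=\theta+O(k^{-2})$, and $y=B^2/(A^2+B^2)$ equals $\alpha-\epsilon/k+O(k^{-2})$.

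For $i\geq1$ let $\tau_i=\tau\phi_i(y)/\Phi(y)$, with $\tau$ fixed by $x_4=\theta\varrho_{\rm plain}$. Since $i/k$ concentrates at $s$,
\[
\tau=\frac{1+s+o(1)}{2k^2},\qquad\varrho_{\rm in}=\frac{1-\alpha+o(1)}{2k},\qquad\varrho=1-\alpha+\frac{\epsilon+o(1)}{k}.
\]
Also $(1-\theta)\varrho_{\rm plain}=O(k^{-2})$, so case (iii) applies for large $k$. The missing term $i=0$ is negligible, and \cref{trialbound} becomes
\[
\cE_-(\alpha)^2\geq(4-o(1))\,\tau\,\theta^k(A^2+B^2)^k\,\Phi(y)=(1-o(1))\frac{2(1+s)}{ek^2}\,\Phi(\alpha)\,e^{-\epsilon/(s+s^2)}.
\]
Since $\epsilon$ is arbitrary, this matches \cref{largek} and proves \cref{edges}(c).

\section{What else does the staircase imply?}
Ref.~\cite{hastings26} suggests that in practice one could skip the added noise and take $T^+=T^-=T_0$. In fact this destroys the speedup of \cref{test}.

\begin{lemma}
\label{correlated}
Take $T^+=T^-=T_0$ in \cref{test}. If $\ecut<E_{n,0}$, there is a $c>0$ such that $w\geq c$ with high probability in the unspiked case. So the test fails for every multiple $n$ of $2p$ below $\nEq$.
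\begin{proof}
Let $\Sigma$ be the diagram with no roots and $n/p$ vertices, each carrying $p$ legs. Removing these vertices leads to $\Omega_0$. By \cref{walks}, the spectral measure of $h$ in $|\Sigma\rangle$ reaches $E_{n,0}$.

The Wick ordering of $\psi=N^{-n/2}\Pis G^{\otimes n/p}$ is a constant multiple of $J|\Sigma\rangle$. Each contraction replaces two vertices by $p$ pairs and costs a factor $O(N^{-k})$. So by \cref{exact}, the means of $\langle\psi|X^j|\psi\rangle$ converge to a fixed positive multiple of $\langle\Sigma|h^j|\Sigma\rangle$. These moments concentrate by the Poincar\'e inequality, as in \cref{counting}. Finally $|G|^2/N^p\to1$, so $w=(1+o(1))|\Pi\psi|^2$.
\end{proof}
\end{lemma}

The multi-step algorithm of Ref.~\cite{hastings26}, for $p=4$, applies projectors to subsystems of at most $(1+o(1))\nEq/4$ bosons. Its analysis assumes that each keeps a polynomially small fraction of the states. On a large subsystem of this size, however, $\esig/\sqrt{nL}\leq3/4+o(1)$, which is below $\cE_-(0)\geq0.83$. So each of these projectors keeps a fraction of the states which does not decay with $N$, and that assumption is false.

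Several questions remain. At fixed $p$ we have not proved that $\cE_-=\cE_+$, and for $p=4$ we know the power of the speedup only within an interval. The upper bound in \cref{speedup} applies to \cref{test}, and is not a lower bound on the cost of every algorithm for tensor PCA. The benchmark $\nEq$ is the crossing point; as for spiked matrices, the spike may move the largest eigenvalue somewhat before the crossing, and we have not located that threshold. Finally, the Kikuchi matrix of Refs.~\cite{wein,kx,bknpw} is indexed by sets and so has no bare pairs. Its minimum cut still makes sense, and it would be interesting to find its staircase.

\end{document}
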